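# The Price of Invariants: Bayesian and Frequentist Semantics for Differential Privacy Alongside Exact Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical agencies publish some statistics exactly, alongside their differentially private outputs. We determine how far these *invariants* can weaken protection against attackers whose priors make the records independent. The answer is governed by one number $g$: the Hamming length of the longest edge of the polytope spanned by the datasets that agree with the invariants.

The worst-case log Bayes factor of $\epsilon$-differential privacy is always at least $g\epsilon$, with equality for exact linear invariants. For every anonymous invariant, linear or not, it is bounded in terms of $g$, $\epsilon$ and the number of record types, whatever the population size $n$. For arbitrary invariants on a fixed record domain it is at most $g\epsilon+O(g\log n)$, and the logarithm cannot be removed. We also settle the conjectured equivalence of Blowfish and Pufferfish privacy for full-record secrets: it holds for all linear equalities and fails for a single inequality. We apply the results to the state totals of the 2020 Census.

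## 1 Introduction

The 2020 Census protected its tabulations with differential privacy [14], but published state populations and several other statistics without noise. Kifer et al. [22] gave Bayesian and frequentist interpretations of the noisy part of that release, and left the effect of the invariants for later work.

Invariants tie records together. Once they are known, two hypotheses about one person can imply different things about everybody else. Two datasets that differ in a single record may no longer both be possible. It is then unclear which pairs of datasets a mechanism should protect, or whether any guarantee independent of the population size survives.

We answer these questions for attackers who treat records as independent before seeing the invariants. We place no restriction on the individual distributions. The results fall into three groups.

- *The price of an invariant.* We bound the worst-case Bayes factor from above and below, for every invariant, by a geometric quantity $g$ (Theorem 4.3). For invariants that ignore identities and distinguish boundedly many record types, a guarantee independent of the population size exists **if and only if** $g$ is bounded. No linearity or convexity is assumed. Without anonymity, this equivalence is false (Theorem 4.4).

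- *Exact semantics for linear invariants.* A mechanism protects against all independent priors exactly when it protects minimally different consistent datasets, with no loss in parameters (Theorem 5.3). This holds for pure, approximate, Rényi, zero-concentrated and $f$-differential privacy. For full-record secrets and linear equalities, it proves a conjecture of He, Machanavajjhala and Ding [21], which to our knowledge was known only for a single count [24]. Posterior-to-posterior guarantees follow (Theorem 5.5).

- *Consequences for practice.* A histogram with $\ell$ nonempty cells multiplies $\epsilon$ by exactly $\ell$ in the worst case. Two margins with $\ell$ categories can multiply it by a factor exponential in $\ell$. For the 2020 redistricting person queries, state totals leave within-state guarantees unchanged. For between-state inference, they raise the worst-case zero-concentrated parameter from $2.56$ to between $253$ and $297$.

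Section 2 gives an informal account, and Section 3 fixes notation. Section 4 treats general invariants, Section 5 treats linear ones, and Section 6 contains examples and the Census case study. Related work and conclusions are in Sections 7 and 8. Proofs are in the appendices.

## 2 Informal Introduction to Invariants

No mechanism can hide what the invariants reveal by themselves. We therefore compare an attacker who sees only the invariants with one who also sees the noisy output.

Suppose an attacker knows everyone's record except those of Ana, Ben and Cy. Ana lives in state 1 or 2, Ben in state 2 or 3, and Cy in state 3 or 1. The published totals show that each state contains one of the three. Two datasets remain, and they differ in three records. An $\epsilon$-differentially private output can now change the odds on Ana's state by a factor of $e^{3\epsilon}$.

This attacker is easy to analyze because only two candidates remain. A less informed attacker has exponentially many, and a change of hypothesis about Ana shifts the distribution of millions of other records. Could these small shifts add up to more than any attacker with two candidates can learn?

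For exact linear invariants they cannot. For anonymous invariants they can, but only by an amount that does not grow with the population. For arbitrary invariants the excess can grow logarithmically, and no faster.

## 3 Notation

A dataset is $x\in\mathcal R^n$, where $\mathcal R$ is a finite set of records, and $d$ is Hamming distance. The published invariants determine the set $K\subseteq\mathcal R^n$ of consistent datasets. We assume $|K|\ge2$. A *hybrid* of $x$ and $y$ is a dataset $z$ with $z_j\in\{x_j,y_j\}$ for all $j$. Logarithms are natural.

A mechanism $M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr(M(x)\in E)\le e^\epsilon\Pr(M(y)\in E)+\delta$$
for all events $E$ whenever $d(x,y)=1$. It is $\epsilon$-DP if $\delta=0$. Rényi DP instead bounds the Rényi divergence of a given order $\alpha$, and $\rho$-zCDP bounds it by $\alpha\rho$ for all $\alpha>1$ [9]. For a convex, non-increasing trade-off function $f$, $f$-DP requires every test of level $a$ to have power at most $1-f(a)$ [13].

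A *secret* $(i,r,r')$ consists of a person and two distinct records for which
$$A=\{x\in K:x_i=r\},\qquad B=\{x\in K:x_i=r'\}$$
are nonempty. An *independent prior* has the form $p(x)=\prod_jp_j(x_j)$. When $p(A),p(B)>0$, we write $M(p|A)$ for the output distribution on an input drawn from $p$ conditioned on $A$, and likewise for $B$.

**Definition 3.1 (Price).** For $\epsilon>0$,
$$\operatorname{Price}(K,\epsilon)=\sup\log\frac{M(p|A)(E)}{M(p|B)(E)}.$$
The supremum is over $\epsilon$-DP mechanisms, secrets, independent priors and events of positive probability.

This ratio is the Bayes factor by which the output changes the odds of an attacker who already knows the invariants. Bounding it is Pufferfish privacy [24] for independent priors conditioned on $K$. Without invariants, the price is $\epsilon$.

Call $F:\mathcal R^n\to\mathbb R$ *$\epsilon$-Lipschitz* if $|F(x)-F(y)|\le\epsilon\,d(x,y)$. Then
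$$\operatorname{Price}(K,\epsilon)=\sup\log\frac{\mathbb E_p[e^{F}\mid A]}{\mathbb E_p[e^{F}\mid B]},\tag{1}$$
with the supremum over such $F$, secrets and independent priors. Indeed, $\log\Pr(M(x)\in E)$ is $\epsilon$-Lipschitz. Conversely, a binary output equal to 1 with probability $ce^{F(x)}$ is $\epsilon$-DP for small $c>0$. By continuity, priors of full support suffice in (1).

## 4 The Price of General Invariants

A *score* is a function $u(x)=\sum_ju_j(x_j)$. The logarithm of an independent prior of full support is a score.

**Definition 4.1 (Adjacency).** Distinct $x,y\in K$ are *adjacent* if they are the only maximizers over $K$ of some score. Let $g(K)$ be the largest Hamming distance between adjacent datasets.

If each record is encoded as an indicator vector, adjacent pairs are the edges of the convex hull of $K$. They are the pairs to which an attacker with an independent prior can narrow the possibilities.

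**Definition 4.2 (Classes of invariants).**

- $K$ is *linear* if $K=\{x:T(x)\in I\}$, where $T(x)=\sum_j\phi_j(x_j)\in\mathbb R^q$ and $I$ is a product of intervals. It is *exact linear* if $I$ is a single point.
- $K$ is *anonymous with $m$ types* if $\mathcal R$ can be partitioned into $m\ge2$ types so that membership in $K$ depends only on the number of records of each type.

Any function of an $m$-cell table gives an anonymous invariant. Examples include ratios, rankings, apportionments and suppression patterns.

**Theorem 4.3.** *Let $g=g(K)$ and $\epsilon>0$. Then $\operatorname{Price}(K,\epsilon)\ge g\epsilon$, and the following upper bounds hold.*

*(a) If $K$ is exact linear, then $\operatorname{Price}(K,\epsilon)=g\epsilon$.*

*(b) If $K$ is anonymous with $m$ types, then*
$$\operatorname{Price}(K,\epsilon)\le(m-1)g\epsilon+2m^2g\log(6gm^5).$$

*(c) For every $K$,*
$$\operatorname{Price}(K,\epsilon)\le g\epsilon+2g\log(3n|\mathcal R|).$$

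Part (b) does not involve $n$. Hence a family of anonymous invariants with boundedly many types has bounded price for one $\epsilon>0$, or equivalently for each $\epsilon>0$, exactly when its edge lengths are bounded.

The proof of (b) replaces the prior by a random score. Near any given histogram, the optimal values of this score track the log probabilities of histograms up to an error independent of $n$. This transfers information about edges, which concern maximizers, to sums over all consistent datasets.

The three cases of the theorem behave differently.

**Theorem 4.4.**

*(a) There are anonymous $K_n\subseteq\{0,1,2\}^n$ with $g(K_n)\le3$ such that $\liminf_n\operatorname{Price}(K_n,\epsilon)\ge\log(3/2)$ for every $\epsilon>0$.*

*(b) For infinitely many $n$ there are $K_n\subseteq\{0,1\}^n$ with $g(K_n)=2$ and $\operatorname{Price}(K_n,\epsilon)\ge c(\epsilon)\log n$, where $c(\epsilon)>0$ for every $\epsilon>0$.*

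Thus Theorem 4.3(b) needs an additive term, and Theorem 4.3(c) has the right dependence on $n$.

**Remark 4.5 (Other variants of DP).** Let $M$ be $(\epsilon,\delta)$-DP, and put $c=\delta/(e^\epsilon-1)$. Then $\log(\Pr(M(x)\in E)+c)$ is $\epsilon$-Lipschitz. Writing $\Pi=\operatorname{Price}(K,\epsilon)$, equation (1) gives
$$M(p|A)(E)\le e^{\Pi}M(p|B)(E)+c(e^\Pi-1).$$
So Theorem 4.3 applies to every variant of DP through its $(\epsilon,\delta)$ curve.

**Remark 4.6 (Dependent priors).** Suppose the prior is proportional to $pe^H$, with $p$ independent and $H$ $\beta$-Lipschitz. Applying (1) to $F+H$ and to $H$ bounds the log Bayes factor by $\operatorname{Price}(K,\epsilon+\beta)+\operatorname{Price}(K,\beta)$.

## 5 Exact Semantics for Linear Invariants

### 5.1 Frequentist semantics

**Definition 5.1.** For linear $K$, distinct $x,y\in K$ form an *irreducible pair* if no other hybrid $z$ has $T(z)$ between $T(x)$ and $T(y)$ in every coordinate.

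For exact linear $K$, this says that no other hybrid lies in $K$. These are the Blowfish neighbors of [21] for the policy that protects the full record.

**Theorem 5.2.** *Let $K$ be linear. For every secret and every independent prior with $p(A),p(B)>0$, the distributions $p(\cdot\mid A)$ and $p(\cdot\mid B)$ have a coupling supported on irreducible pairs.*

A *privacy criterion* is a set $\mathcal C$ of ordered pairs of output distributions that is closed under finite mixtures, with the same weights used in both entries. Every variant in Section 3 defines one. For $(\epsilon,\delta)$-DP this follows from linearity, and for $f$-DP from concavity of $1-f$. For Rényi DP and zCDP it follows from joint convexity of $a^\alpha b^{1-\alpha}$.

**Theorem 5.3.** *Let $K$ be exact linear. For any mechanism, privacy criterion $\mathcal C$ and secret, the following are equivalent:*

1. *$(M(x),M(y))\in\mathcal C$ for all irreducible pairs with $x\in A$ and $y\in B$.*
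2. *$(M(p|A),M(p|B))\in\mathcal C$ for all independent priors with $p(A),p(B)>0$.*

*The implication from 1 to 2 holds for every linear $K$.*

The equivalence holds one secret at a time, so it supports the per-attribute analyses of [22]. Since condition 1 concerns fixed pairs of datasets, the usual adaptive composition theorems also apply to condition 2. Pufferfish guarantees do not compose in general [4].

He, Machanavajjhala and Ding proved that Blowfish privacy is necessary for Pufferfish privacy under constraints, and conjectured that it is sufficient [21, Section 4.2]. Theorem 5.3 confirms this for full-record secrets and any system of linear equalities. The conjecture does not extend to inequalities.

**Example 5.4.** Let $\mathcal R=\{0,1,2\}$, and let $h_a$ count the records equal to $a$. Take $K=\{T\ge0\}$ with $T=(n-1)h_1-h_2$, so a 2 can occur only if a 1 does.

For distinct $x,y\in K$, some single change from $x$ toward $y$ stays in $K$. Either some change does not decrease $T$, or every change decreases it and each leaves it at least $T(y)$. Hence Blowfish neighbors differ in one record, and every $\epsilon$-DP mechanism is $\epsilon$-Blowfish private.

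However, $(0,\dots,0)$ and $(1,2,\dots,2)$ are adjacent, because they alone minimize $T$ among their hybrids in $K$. The price is therefore $n\epsilon$.

### 5.2 Bayesian posterior-to-posterior semantics

Now let the records of $X$ be independent given a variable $Z$. This variable represents generalizable knowledge, such as the unknown parameters of a population model.

In the counterfactual world, the mechanism receives a fresh dataset $X^*$, drawn independently from the conditional law of $X$ given $(Z,T(X))$. That world preserves the invariants and permits learning about $Z$, but uses nothing else about the actual records.

**Theorem 5.5.** *Let $K=\{T=t\}$ be exact linear, and suppose $\Pr(X\in K,X_i=r)>0$. Put*
$$\Lambda(\omega)=\frac{\Pr(X_i=r\mid X\in K,\ M(X)=\omega)}{\Pr(X_i=r\mid X\in K,\ M(X^*)=\omega)}.$$
*Then $\Pr\big(\Lambda(M(X))>e^\epsilon\mid X\in K,X_i=r\big)\le\delta$ in each of the following cases:*

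- *$M$ satisfies $f$-DP on irreducible pairs, $\delta\in(0,1]$, and $1-f(e^{-\epsilon}\delta)\le\delta$.*
- *$M$ satisfies $\rho$-zCDP on irreducible pairs, $\epsilon>\rho>0$, and $\delta=e^{-(\epsilon-\rho)^2/(4\rho)}$.*

These are the curves obtained without invariants in [22]. Only the pairs on which $f$ or $\rho$ is computed have changed.

## 6 Common Invariants and the 2020 Census

### 6.1 Edge lengths

**Theorem 6.1.**

*(a) Suppose the counts in a partition with $\ell\ge2$ cells are published. An irreducible pair either changes one record within its cell, or moves one person along each arc of a simple cycle of cells. If all counts are positive, then $g=\ell$.*

*(b) Suppose $q$ arbitrary counts are constrained to intervals. Irreducible pairs differ in at most $(2q+1)^q$ records, so the price is at most $(2q+1)^q\epsilon$.*

*(c) Suppose the margins of two attributes with $\ell\ge3$ categories are published. For suitable totals, $g\ge3\cdot2^{\ell-2}-1$.*

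*(d) Suppose it is published which cells of an $m$-cell table have a count in $\{1,\dots,s-1\}$, where $s\ge2$. Then $g\le sm^3$.*

Part (b) covers medians and maxima. The invariant in (d) is not convex in the counts, and its guarantee comes from Theorem 4.3(b).

### 6.2 The state totals case study

We consider the noisy person measurements for the 2020 redistricting data, with the allocations tabulated in [22]. We take the 51 totals for the states and the District of Columbia as the only invariants. Housing and group quarters constraints are not modeled.

The total budget is $2.56$. Of this, $\rho_{\rm US}=2.56\cdot104/4099$ goes to national queries, and $\rho_{\rm tot}=2.56\cdot(1440/4099)(3773/4097)$ goes to total population at the state level.

If a query with budget $\rho^*$ changes by an integer vector $\Delta$, its discrete Gaussian noise contributes at most $\alpha\rho^*\|\Delta\|_2^2/2$ to the Rényi divergence. Equality holds at integer $\alpha$ [10].

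**Two records in the same state.** Every irreducible pair for this secret differs in one record. The overall and per-attribute parameters are unchanged.

**Two records in different states.** An irreducible pair is a cycle through $\ell\le51$ states, each of which loses one record and gains one. Thus $\|\Delta\|_2^2\le2\ell$ for each subnational query, summed over the units of its level. For national queries, $\|\Delta\|_2^2\le2\ell^2$. By Theorem 5.3, every independent prior is covered by
$$\rho=51(2.56-\rho_{\rm US})+51^2\rho_{\rm US}<297.$$

For a lower bound, take a cycle through all 51 states. Give the departing records one set of attributes, and the arriving records another that differs in every attribute. Place the two records of each state in different counties, or in different tracts in the District of Columbia.

This attains the bound for every query except the state totals and the District's county total. These contribute at most $51\rho_{\rm tot}+0.22<42.5$, out of more than $296$. So no parameter below $253$ is valid for all independent priors.

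This lower bound concerns the noisy measurements and an attacker who knows all but 51 records. It limits what can be guaranteed and does not estimate the risk to a typical respondent.

## 7 Related Work

Kifer and Machanavajjhala showed that exact statistics weaken differential privacy and introduced induced neighbors [23]. In the Pufferfish framework, they proved a version of condition 1 of Theorem 5.3 necessary in general and sufficient for a single count [24]. Blowfish privacy [21] develops this approach. Ashmead et al. [3] studied adjustments for Census invariants.

Several definitions accommodate invariants directly [5, 11, 17]. The closest is that of Cho and Awan [11], which requires at least one protected counterpart for each feasible change of a record. For a histogram, swaps of two records meet that requirement. Protection against all independent priors requires every simple cycle, and Theorem 5.3 shows that it requires nothing more.

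Ghosh and Kleinberg [19] studied the worst-case Bayes factor of DP under positively affiliated and weakly dependent priors. Conditioning on invariants generally produces neither. Song, Wang and Chaudhuri [28] showed how couplings with bounded displacement give Pufferfish guarantees.

Our proofs use several earlier ideas.

- For one sum of binary variables, Theorem 5.2 reduces to a form of Efron's monotonicity theorem [15]; see [8] for an explicit coupling. Conditioning two copies on their unordered coordinates is known as folding [6], and Gandolfi [16] iterated it to prove correlation inequalities.
- Lemma A.1 is in the spirit of integer programming sensitivity [12]. Lemma A.3 resembles the approximate exchange property of [2]. Perturbing scores by Gumbel noise follows [26].
- Alimohammadi et al. [1] showed that fractional log-concavity, a bound on correlations under all independent reweightings, forces short edges. Theorem 4.3(b) goes in the opposite direction, for Bayes factors.
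- The doubling in Theorem 6.1(c) is similar to lower bounds for Graver complexity [7].

## 8 Conclusions

The effect of invariants on inference under independent priors is governed by the edges of the polytope of consistent datasets. For exact linear invariants, protecting those edges is equivalent to the Bayesian and frequentist guarantees, with the same parameters. For anonymous invariants with boundedly many types, short edges are necessary and sufficient for a guarantee that survives as the population grows.

We have not optimized the constants in Theorem 4.3(b), and we do not know whether its factor $m-1$ can be removed. A numerical analysis that includes the group quarters constraints of the Census also remains to be done. Theorem 5.3 applies to those constraints.

## Appendix A: Proofs from Section 4

We use Theorems 5.2 and 6.1(a), whose proofs do not depend on Theorem 4.3.

### A.1 The lower bound and Theorem 4.3(a)

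Let $x,y$ be adjacent at distance $g$, as witnessed by a score $u$. Take a secret $(i,x_i,y_i)$ with $x_i\ne y_i$, and the prior $p\propto e^{su}$. As $s\to\infty$, its conditional distributions on $A$ and $B$ tend to point masses at $x$ and $y$. Choosing $F=-\epsilon\,d(\cdot,x)$ in (1) gives the lower bound $g\epsilon$.

If $K$ is exact linear, an irreducible pair is adjacent, as witnessed by the score $\#\{j:z_j\in\{x_j,y_j\}\}$. The coupling of Theorem 5.2 therefore changes at most $g$ records. Hence $\mathbb E[e^F\mid A]\le e^{g\epsilon}\mathbb E[e^F\mid B]$. ∎

### A.2 Two lemmas and Theorem 4.3(c)

Fix a secret. For a score $u$, put $\lambda(u)=\max_Bu-\max_Au$.

**Lemma A.1.** *Let $L\ge0$ and $x\in A$. Suppose $u(x')\le u(x)+L\,d(x,x')$ for all $x'\in A$ with $d(x,x')\le g$. Then some $y\in B$ satisfies $d(x,y)\le g$ and*
$$u(y)-u(x)\ge\lambda(u)-gL+L\,d(x,y).$$

*Proof.* We first claim that, for any score, each maximizer $z$ on $A$ is within distance $g$ of a maximizer on $B$. Subtract a small multiple of $d(\cdot,z)$, then add a much smaller generic score. Now $z$ is the unique maximizer on $A$. There is a unique maximizer $z'$ on $B$, and it also maximizes the original score there. Adjust person $i$'s score for $r'$ so that $z$ and $z'$ tie, and make that person's scores outside $\{r,r'\}$ very negative. This shows that $z,z'$ are adjacent, proving the claim.

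Let $v=-L\,d(\cdot,x)$. The maxima of $u+sv$ on $A$ and on $B$ are continuous and piecewise linear in $s$. Where both are differentiable, the derivative of $\lambda(u+sv)$ is $v(z')-v(z)$ for any maximizers $z\in A$ and $z'\in B$. By the claim, this is at least $-gL$. Thus $\lambda(u+v)\ge\lambda(u)-gL$.

The set $A$ is the vertex set of a face of the convex hull of $K$. By hypothesis, no edge of this face leaving $x$ improves $u+v$, so $x$ maximizes $u+v$ on $A$. Applying the claim to $u+v$ gives $y$. ∎

**Lemma A.2.** *Let $\nu$ be a positive weight on a finite metric space in which $\sum_{k\ne h}N^{-\operatorname{dist}(h,k)}\le1/2$ for every $h$. Let $\mathcal A,\mathcal B$ be subsets. Call $h\in\mathcal A$ stable if $\nu(k)\le N^{\operatorname{dist}(h,k)}\nu(h)$ for all $k\in\mathcal A$. Suppose that for each stable $h$ there is $k\in\mathcal B$ with*
$$\nu(k)N^{-\operatorname{dist}(h,k)}\ge e^s\nu(h).$$
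*Then $\nu(\mathcal B)\ge e^s\nu(\mathcal A)/3$. If the sets are disjoint, the factor $1/3$ can be dropped.*

*Proof.* The unstable points have total weight at most
$$\sum_{k\in\mathcal A}\nu(k)\sum_{h\ne k}N^{-\operatorname{dist}(h,k)}\le\nu(\mathcal A)/2.$$
Sum the assumed inequality over stable $h$. The right side totals at least $e^s\nu(\mathcal A)/2$. The left side totals at most $\frac32\nu(\mathcal B)$, or at most $\frac12\nu(\mathcal B)$ if the sets are disjoint. ∎

*Proof of Theorem 4.3(c).* Let $p$ have full support and let $F$ be $\epsilon$-Lipschitz. Put
$$\nu=pe^F,\qquad u=\log p,\qquad N=3n|\mathcal R|,\qquad L=\epsilon+\log N.$$
At most $(n|\mathcal R|)^j$ datasets lie at distance $j$ from a given one, so Lemma A.2 applies.

A stable $x\in A$ satisfies the hypothesis of Lemma A.1. The resulting $y$ has $\nu(y)N^{-d(x,y)}\ge e^{\lambda(u)-gL}\nu(x)$. Lemma A.2, together with the same argument with $A$ and $B$ exchanged, gives
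$$\left|\log\frac{\nu(B)}{\nu(A)}-\lambda(u)\right|\le g(\epsilon+\log N).$$
For $F=0$ the bound is $g\log N$. Subtracting the two estimates bounds (1) by $g\epsilon+2g\log N$. ∎

### A.3 Histograms and random scores

Consider independent people with full-support priors $p_j$ on $[m]=\{1,\dots,m\}$. Let $P(h)$ be the probability that their histogram is $h$, and put $w=\log P$. Write $\mathbf e_a$ for unit vectors, and set
$$|h-k|=\tfrac12\|h-k\|_1,\qquad h(U)=\sum_{a\in U}h_a,\qquad\kappa=m^m.$$

**Lemma A.3.** *If $k(U)<h(U)$, there are $a\notin U$ and $b\in U$ with $k_a>h_a$, $k_b<h_b$, and*
$$P(k)P(h)\le\kappa\,P(k-\mathbf e_a+\mathbf e_b)\,P(h+\mathbf e_a-\mathbf e_b).$$

*Proof.* Draw independent datasets $X,Y$, and form the table $n_{ab}=\#\{j:X_j=a,\ Y_j=b\}$. Given the unordered pairs $\{X_j,Y_j\}$, the entries $n_{ab}$ with $a<b$ are independent binomials, with $n_{ab}+n_{ba}$ trials and success probability $1/2$. So if $n_{ab}>n_{ba}$, moving one unit from entry $(a,b)$ to entry $(b,a)$ gives a table that is at least as likely.

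Suppose $X$ and $Y$ have histograms $k$ and $h$. The flow $(n_{ab}-n_{ba})_+$ has net outflow $k_a-h_a$ at $a$. Decompose it into cycles and simple paths from sources to sinks. Since $U$ has positive net inflow, one path leads from a source $a\notin U$ to a sink $b\in U$.

Reverse one unit on each arc of this path. The new table is at least as likely, and its margins are $k-\mathbf e_a+\mathbf e_b$ and $h+\mathbf e_a-\mathbf e_b$. For a fixed path, this operation is injective on tables. There are at most $m^m$ simple paths, so summing over tables proves the lemma. ∎

Let $u_j(a)=\log p_j(a)+\xi_{ja}$, with independent standard Gumbel variables $\xi_{ja}$. For any $\theta\in\mathbb R^m$, the maximizer of $u_j(a)+\theta_a$ has distribution proportional to $p_j(a)e^{\theta_a}$. The histogram of these choices therefore has law $P_\theta(k)\propto P(k)e^{\theta\cdot k}$. Lemma A.3 also applies to $P_\theta$.

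Let $W(h)$ be the maximum of $\sum_ju_j(x_j)$ over datasets with histogram $h$.

**Lemma A.4.** *Let $t=m\log(6gm^5)$. For each fixed $h$, with probability at least $3/4$,*
$$W(k)-W(h)\le w(k)-w(h)+(m-1)t\,|h-k|\quad\text{for all }k\text{ with }|h-k|\le g.\tag{2}$$

*Proof.* We first treat a single step $k=h-\mathbf e_a+\mathbf e_b$, where $h_a\ge1$ and $b\ne a$.

*Step 1: tilt the prior so that $h$ is nearly a local mode.* Set $\theta_c=w(h)-w(h-\mathbf e_a+\mathbf e_c)$. Then $\theta_a=0$ and $P_\theta(h-\mathbf e_a+\mathbf e_c)=P_\theta(h)$ for all $c$. We claim that
$$P_\theta(h-\mathbf e_s+\mathbf e_c)\le\kappa P_\theta(h)\quad\text{whenever }s\ne c\text{ and }h_s\ge1.\tag{3}$$
This is clear for $s=a$. Otherwise apply Lemma A.3 to $h-\mathbf e_s+\mathbf e_c$ and $h-\mathbf e_a+\mathbf e_s$, with $U=\{s\}$. The source must be $a$ or $c$. In either case,
$$P_\theta(h-\mathbf e_s+\mathbf e_c)\,P_\theta(h-\mathbf e_a+\mathbf e_s)\le\kappa\,P_\theta(h)\,P_\theta(h-\mathbf e_a+\mathbf e_c),$$
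which gives (3).

*Step 2: each set of types attracts enough people.* Let $U\subseteq[m]$. If $k'(U)<h(U)$, Lemma A.3 and (3) give $s\notin U$ and $c\in U$ with $P_\theta(k')\le\kappa^2P_\theta(k'-\mathbf e_s+\mathbf e_c)$. Consequently,
$$P_{\theta+t\mathbf 1_U}(k')\le\kappa^2e^{-t}P_{\theta+t\mathbf 1_U}(k'-\mathbf e_s+\mathbf e_c).$$
Each histogram appears on the right for at most $m^2$ choices of $k'$. So the event $\{k':k'(U)<h(U)\}$ has probability at most $m^2\kappa^2e^{-t}$ under $P_{\theta+t\mathbf 1_U}$.

Put $\tilde u_j=u_j+\theta$. Except with probability $2^mm^2\kappa^2e^{-t}$, the following holds for every $U$: at least $h(U)$ people have their maximizer of $\tilde u_j+t\mathbf 1_U$ in $U$. Assume this event.

*Step 3: find a cheap path.* Let $y$ attain $W(k)$. Draw an arc $s\to c$ if some person with $y_j=s$ has $\tilde u_j(c)\ge\tilde u_j(s)-t$. Let $U$ be the set of types not reachable from $b$.

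If $a\in U$, then $k(U)=h(U)-1$. By Step 2, some person with $y_j\notin U$ has their maximizer of $\tilde u_j+t\mathbf 1_U$ in $U$. This gives an arc from a reachable type into $U$, a contradiction.

Hence there is a simple path from $b$ to $a$. Its arcs belong to distinct people, since their tails differ. Moving these people changes the histogram to $h$ and lowers the total of $\tilde u$ by at most $(m-1)t$. Since $\theta\cdot(k-h)=w(h)-w(k)$, we obtain
$$W(k)-W(h)\le w(k)-w(h)+(m-1)t.$$

*Step 4: combine the steps.* At most $(3g)^m$ histograms lie within distance $g$ of $h$, and at most $m^2$ single steps leave each. Apply Steps 1–3 to all of them. The total failure probability is at most
$$(6g)^mm^{2m+4}e^{-t}=m^{4-3m}\le1/4.$$
Summing along a shortest path from $h$ to $k$ gives (2). ∎

### A.4 Proof of Theorem 4.3(b)

Fix a secret, a full-support prior and an $\epsilon$-Lipschitz $F$.

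*Reduction to types.* If $r$ and $r'$ have the same type, the other records have the same law given $A$ as given $B$. The logarithm in (1) is then at most $\epsilon$.

Otherwise choose one representative of each type, including $r$ and $r'$. The prior of person $i$ does not affect (1), so assume its support is the set of representatives. Replace $F$ by the logarithm of the conditional expectation of $e^F$ given everyone's type. This is still $\epsilon$-Lipschitz, since changing one type changes the conditional law of only one record. The datasets in $K$ consisting of representatives form a face, so passing to types does not increase $g$. We may therefore assume $\mathcal R=[m]$.

*Reduction to histograms.* Use the notation of Section A.3 for the people other than $i$. By anonymity, membership in $A$ means that $x_i=r$ and their histogram lies in some set $\mathcal A$. Define $\mathcal B$ in the same way from $B$. Put
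$$G(h)=\log\mathbb E\big[e^{F(X)}\mid X_i=r,\ \text{the others have histogram }h\big].$$
Replacing $r$ by $r'$ changes $G$ by at most $\epsilon$.

Apply Theorems 5.2 and 6.1(a) to the invariant that the full histogram equals $h+\mathbf e_b$, with secret $(i,b,a)$. They couple the other records, given histograms $h$ and $h-\mathbf e_a+\mathbf e_b$, so that at most $m-1$ records differ. Hence
$$|G(h)-G(k)|\le\eta\,|h-k|,\qquad\eta=(m-1)\epsilon.$$
With $\nu=Pe^G$, the logarithm in (1) is at most
$$\epsilon+\log\frac{P(\mathcal B)}{P(\mathcal A)}-\log\frac{\nu(\mathcal B)}{\nu(\mathcal A)}.\tag{4}$$

*Comparison with the random score.* Extend $u$ by $u_i=0$, and let $\lambda^*$ be a median of $\lambda(u)$. This number does not depend on $F$. Put
$$N=3m^2,\qquad C=(m-1)t+\log N,\qquad L=\eta+C.$$
At most $m^{2j}$ histograms lie at distance $j$ from a given one, so Lemma A.2 applies to histograms.

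Fix a stable $h\in\mathcal A$. By Lemma A.4, some realization of $u$ satisfies both (2) and $\lambda(u)\ge\lambda^*$. Let $x\in A$ attain $W(h)$. Suppose $x'\in A$ has histogram $k$ and $d(x,x')\le g$. Then (2) and stability give
$$u(x')-u(x)\le W(k)-W(h)\le L|h-k|\le L\,d(x,x').$$

Lemma A.1 now supplies $y\in B$ with $d(x,y)\le g$. Let $k\in\mathcal B$ be its histogram. Person $i$ accounts for one of the differences, so $|h-k|\le d(x,y)-1$. Thus
$$W(k)-W(h)\ge u(y)-u(x)\ge\lambda^*-(g-1)L+L|h-k|.$$
Using (2) again, together with the Lipschitz bound on $G$, yields
$$\nu(k)N^{-|h-k|}\ge e^{\lambda^*-(g-1)L}\nu(h).$$

This conclusion does not involve $u$, so the realization may vary with $h$. Apply Lemma A.2, and then repeat the argument with $A$ and $B$ exchanged, using the median $-\lambda^*$ of $-\lambda(u)$. We obtain
$$\left|\log\frac{\nu(\mathcal B)}{\nu(\mathcal A)}-\lambda^*\right|\le(g-1)(\eta+C)+\log3.$$
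The same holds for $P$ with $\eta=0$. Therefore (4) is at most
$$\epsilon+(g-1)(m-1)\epsilon+2(g-1)C+2\log3\le(m-1)g\epsilon+2gC.$$
Finally, $C\le mt=m^2\log(6gm^5)$. ∎

### A.5 Proof of Theorem 4.4

*(a)* Let $K_n$ consist of the datasets with no 2, together with those that have exactly one 2 and whose number of 1s is even or at least $n/2$.

Suppose $x,y$ are adjacent, with witnessing score $u$, and $d(x,y)\ge4$. At most two people hold a 2 in either dataset, so two differing people $j,j'$ move within $\{0,1\}$. Let $\gamma_j,\gamma_{j'}$ be their changes in score from $x$ to $y$.

If they move in opposite directions, changing both keeps either dataset in $K_n$. Then $\gamma_j+\gamma_{j'}$ is both negative and positive, which is impossible.

Otherwise we may assume both move from 0 to 1. Changing both in $x$ stays in $K_n$, so $\gamma_j+\gamma_{j'}<0$. In $y$, the number of 1s becomes even either when both changes are undone or when each is undone alone. Either way $\gamma_j+\gamma_{j'}>0$, a contradiction. Hence $g\le3$.

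Take the secret $(1,0,2)$, and let the other records be uniform on $\{0,1\}$. Release the number of 1s with Laplace noise of scale $1/\epsilon$. As $n\to\infty$, this noise is negligible relative to the binomial standard deviation. The probability that the output is below $n/2$ tends to $1/2$ given $A$, and to $(1/4)/(3/4)=1/3$ given $B$.

*(b)* We use three facts about matroids.

- Edges of a matroid's base polytope exchange one element for another [18], so they have Hamming length 2.
- The 2-sum of two matroids along an element that is neither a loop nor a coloop is a matroid. Its bases are obtained by joining two bases, exactly one of which contains that element, and then deleting the element [25].
- The eight-element matroid $S_8$, which has no loops or coloops, has two elements $a,b$ that are positively correlated in a uniformly random basis [27].

Call $a$ the *root*. Let $\mathcal M_1=S_8$, and call its six elements other than $a,b$ *leaves*. Form $\mathcal M_{D+1}$ from a new copy of $S_8$ by attaching a copy of $\mathcal M_D$ at each of those six elements, using a 2-sum along the root of $\mathcal M_D$. Its leaves are those of the attached copies. Then $\mathcal M_D$ has $n\le8^D$ elements. Let $K_n$ be the set of indicator vectors of its bases.

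Positive weights on the elements specify the odds of an independent prior. Give the root weight 1. Let $V_D$ be the total weight of bases avoiding the root, divided by that of bases containing it. An attached copy of $\mathcal M_D$ acts as a single element of weight $V_D$.

In $S_8$, give $b$ weight $s$ and the six other non-root elements weight $v$. By homogeneity, the ratio is $v\,\psi(s/v)$, where
$$\psi(s)=\frac{N_{00}+sN_{01}}{N_{10}+sN_{11}}$$
and $N_{\sigma\tau}$ counts the bases in which $a$ and $b$ have indicators $\sigma$ and $\tau$. Positive correlation means $N_{00}N_{11}>N_{01}N_{10}$, so $\psi$ is strictly decreasing.

Give the leaves weight $V_0=1$, and give the new element $b$ of $\mathcal M_{D+1}$ weight $V_D$. Let $V_D'$ be the ratio after multiplying only the leaf weights by $e^\epsilon$, so $V_0'=e^\epsilon$. Then
$$V_{D+1}=V_D\,\psi(1),\qquad V'_{D+1}=V'_D\,\psi(V_D/V'_D).$$
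By induction,
$$\log\frac{V'_D}{V_D}\ge\epsilon+D\log\frac{\psi(e^{-\epsilon})}{\psi(1)}.$$
The left side is the quantity in (1) when the secret is the root's record and $F$ is $\epsilon$ times the number of leaves in the basis. Since $D\ge\log n/\log8$, the result follows. ∎

## Appendix B: Proofs from Section 5

**Proof of Theorem 5.2.** Draw $X\sim p(\cdot\mid A)$ and $Y\sim p(\cdot\mid B)$ independently, and let $Q$ be the cube of their hybrids. For $z\in Q$, let $\bar z$ be the opposite vertex. Both $p(z)p(\bar z)$ and $s=T(z)+T(\bar z)$ are constant on $Q$.

Given $Q$, we therefore have $Y=\bar X$, and $X$ and $Y$ are uniform on
$$A_Q=\{z\in Q:z_i=r,\ T(z)\in J\},\qquad B_Q=\{z\in Q:z_i=r',\ T(z)\in J\},$$
respectively. Here $J=I\cap(s-I)$ is a product of intervals with $J=s-J$. It suffices to construct the required coupling for every such cube and set $J$, since these couplings can then be mixed. We use induction on the dimension of $Q$. Note that $z\mapsto\bar z$ is a bijection from $A_Q$ to $B_Q$.

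If $A_Q=\{x\}$, then $(x,\bar x)$ is irreducible. Indeed, any hybrid whose $T$-value lies between theirs has that value in $J$, so it belongs to $A_Q\cup B_Q=\{x,\bar x\}$. This covers dimension one.

Otherwise draw $X',Y'$ independently and uniformly from $A_Q,B_Q$, and condition on $Y'\ne\bar X'$. This removes a perfect matching from $A_Q\times B_Q$, so both marginals remain uniform. The conditioning event says exactly that the cube $Q'$ of hybrids of $X',Y'$ is smaller than $Q$.

Apply the opening computation to the uniform prior on $Q$, with $J$ in place of $I$. It shows that, given $Q'$, the two marginals again have the displayed form. Couple them by induction and mix over $Q'$. ∎

**Proof of Theorem 5.3.** By Theorem 5.2, the pair $(M(p|A),M(p|B))$ is a mixture of pairs $(M(x),M(y))$ with $(x,y)\in A\times B$ irreducible. So 1 implies 2.

Conversely, let $K$ be exact linear and let $(x,y)\in A\times B$ be irreducible. The uniform prior on their hybrids is independent. Its conditional distributions on $A$ and $B$ are the point masses at $x$ and $y$. So 2 implies 1. ∎

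**Proof of Theorem 5.5.** Let $P$ and $Q$ be the laws of $M(X)$ and $M(X^*)$ given $X\in K$ and $X_i=r$. Given only $X\in K$, the datasets $X$ and $X^*$ have the same law. Bayes' rule therefore shows that $\Lambda$ is the likelihood ratio of $P$ to $Q$.

Condition further on $Z$ and on $X_i^*=r'$. If $r'=r$, the two datasets have the same law. Otherwise Theorem 5.2 couples their laws on irreducible pairs. Averaging shows that $(P,Q)$ is a mixture of the finitely many pairs $(M(x),M(y))$ with $x,y$ equal or irreducible. Hence $(P,Q)$ satisfies the assumed $f$-DP or zCDP inequalities.

Let $E=\{\Lambda>e^\epsilon\}$. In the $f$-DP case, suppose $P(E)>\delta$. Since $Q(E)<e^{-\epsilon}P(E)$, some $c\in(0,1]$ has $cP(E)>\delta$ and $cQ(E)\le e^{-\epsilon}\delta$. Rejecting with probability $c$ on $E$ gives a test of level at most $e^{-\epsilon}\delta$ and power above $\delta$. This contradicts $1-f(e^{-\epsilon}\delta)\le\delta$.

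In the zCDP case, Markov's inequality gives $P(E)\le e^{(\alpha-1)(\alpha\rho-\epsilon)}$, as in [9]. Take $\alpha=(\epsilon+\rho)/(2\rho)$. ∎

## Appendix C: Proofs from Section 6

If $K$ contains two opposite hybrids $z,\bar z\notin\{x,y\}$, then $x,y$ are not adjacent, because $u(z)+u(\bar z)=u(x)+u(y)$ for every score. For exact linear $K$, the opposite of a hybrid in $K$ is also in $K$. Together with the score used in Section A.1, this shows that adjacent and irreducible pairs coincide for exact linear $K$.

**Proof of Theorem 6.1.**

*(a)* For each differing person, draw an arc from their cell in $x$ to their cell in $y$. A set of changes preserves the counts exactly when its arcs have equal in-degree and out-degree everywhere. The minimal nonempty such sets are loops and simple cycles. If all cells are nonempty, a cycle through all of them exists.

*(b)* Let $(x,y)$ be irreducible. List the vectors $\phi_j(y_j)-\phi_j(x_j)\in\{-1,0,1\}^q$ of the differing people. Append signed unit vectors, using one sign per coordinate, to make the total zero.

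The Steinitz lemma [20] states that vectors of norm at most 1 in $\mathbb R^q$ with sum zero can be ordered so that every partial sum has norm at most $q$. Use the maximum norm. If the list has more than $(2q+1)^q$ terms, two partial sums before the last one coincide, counting the empty sum. So the list splits into two nonempty parts, each with sum zero.

Neither part consists only of appended vectors. Changing the people in one part therefore gives another hybrid whose $T$-value lies between $T(x)$ and $T(y)$, a contradiction. The bound on the price follows from Theorem 5.2.

*(c)* Put $L=\ell-2$, and number the categories from 0. Let $x$ and $y$ differ as follows.

- One person moves from $(0,0)$ to $(1,0)$.
- For each $1\le j\le L$, a group of $2^{j-1}$ people moves from $(j,0)$ to $(j+1,j)$.
- For each $1\le j\le L$, a group of $2^{j-1}$ people moves from $(0,j)$ to $(j+1,0)$.
- A group of $2^L$ people moves from $(L+1,0)$ to $(0,0)$.

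Suppose a hybrid uses $z$, $a_j$, $b_j$ and $a_{L+1}$ of these moves, respectively. It preserves the second margin exactly when $a_j=b_j$ for $1\le j\le L$. It preserves the first exactly when $a_1=z$ and $a_{j+1}=a_j+b_j$ for $1\le j\le L$.

Since $z\in\{0,1\}$, the only solutions use none of the moves or all of them. The pair is thus irreducible, at distance $3\cdot2^L-1$.

*(d)* Let $x,y$ be adjacent, and draw arcs as in (a). A loop or cycle that is a proper subset of the arcs gives two opposite hybrids in $K$. So either the arcs form one simple cycle or loop, of length at most $m$, or they are acyclic.

In the acyclic case, decompose them into simple paths from cells whose count falls to cells whose count rises. Suppose $2s$ paths share endpoints $a,b$. Both counts then differ by at least $2s$ between $x$ and $y$, so neither cell is reported as small. Apply $s$ of these paths to $x$, and undo the same paths in $y$. In both hybrids, cells $a$ and $b$ have count at least $s$, and all other counts are unchanged. Both hybrids lie in $K$, a contradiction.

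There are at most $m^2/4$ pairs of endpoints, each with fewer than $2s$ paths of fewer than $m$ arcs. Hence $d(x,y)\le sm^3$. ∎
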